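# GEOMETRICALLY CONVERGENT DISTRIBUTED LMMSE ESTIMATION OVER LINKS WITH BOUNDED NOISE POWER USING RANDOMIZED POWER CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed computation of the linear minimum mean-square error estimator (LMMSE) of a $p$-vector from $L$ correlated observations is studied over a connected network with additive link noise. The noise must have a known second-moment bound and be independent of the sensors' private random numbers. It may otherwise be dependent, biased and heavy-tailed. Under a constraint on expected, time-averaged transmit power, the proposed algorithm approaches the centralized estimator with mean-square error at most $(1+\mathrm{SNR})^{-ck/(L+p)}$ after $k$ channel uses, for all large $k$, where $c>0$ is an absolute constant. If the observations can be split evenly by cutting a bounded number of links, this exponent is optimal up to a constant factor, even under independent Gaussian noise. Deterministic algorithms, and algorithms with a hard energy limit, cannot improve on order $1/k$ under worst-case white noise.

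## 1. INTRODUCTION

The nodes of a wireless sensor network often need the LMMSE of a random vector, although each holds only its own observations and its own part of the covariance matrices. Schizas, Giannakis and Ribeiro [14] addressed this task with single-hop recursions, assuming only that the link noise is zero-mean and uncorrelated, with finite covariance. Their main result [14, Prop. 4] states that the estimates of their RD-LMMSE algorithm converge in the mean and have bounded covariance. An error floor remains. Moreover, the estimate is carried by the increments of the transmitted vectors, so the transmit power grows quadratically with time.

Later work removed such floors in related problems. In consensus averaging, decreasing step sizes yield error variances of order $1/k$ [11, 12]. Over memoryless links, channel coding yields geometric rates [13, 15]. Recently, Li et al. [10] found the optimal high-SNR exponent, including its leading constant, for estimating the state of a known linear system over a network with i.i.d. Gaussian noise.

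However, these geometric rates rely on independence, which whiteness does not supply. With probability of order $1/k$, a white noise can overwhelm every link in all of the first $k$ slots. The same effect prevents reliable one-way communication against a jammer whose power is bounded only in expectation [8].

This paper shows that randomized power control over two-way links overcomes the obstacle. For noise independent of the sensors' randomization, and power constrained in expectation, the contributions are:

- i) geometric mean-square convergence to the LMMSE under a second-moment bound alone;
- ii) an asymptotic exponent $c\ln(1+\mathrm{SNR})/(L+p)$ at every SNR, with $c$ independent of the graph and of the conditioning of the data;
- iii) a converse of the same order for networks with a small balanced cut; and
- iv) a worst-case $1/k$ barrier for deterministic algorithms and for algorithms with a hard energy limit.

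To our knowledge, no geometric rate was previously known under the noise model of [14] with bounded power.

Section 3 constructs a reliable summation protocol. Section 4 derives the main result (Proposition 2) and its converse. Section 5 gives the noise examples behind the $1/k$ barrier.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Consider $J\ge2$ sensors on an undirected graph. Sensor $j$ observes $\mathbf x_j\in\mathbb R^{L_j}$, $L_j\geq 1$, and $\mathbf x\in\mathbb R^L$ stacks all observations. As in [14], sensor $j$ knows only its block row $\mathbf C_{x_j}$ of the positive definite covariance $\mathbf C_{xx}$, and its block column $\mathbf C_{sx_j}$ of the cross-covariance $\mathbf C_{sx}\in\mathbb R^{p\times L}$. Every sensor seeks

$$\hat{\mathbf s}:=\mathbf C_{sx}\mathbf C_{xx}^{-1}\mathbf x. \tag{1}$$

The *data* $\theta:=(\mathbf x,\mathbf C_{xx},\mathbf C_{sx})$ are held fixed.

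In slot $k$, each link carries one real number in each direction. When sensor $j$ sends $t_{j\to j'}(k)$, its neighbor $j'$ receives

$$r_{j\to j'}(k)=t_{j\to j'}(k)+\eta_{j\to j'}(k). \tag{2}$$

Each sensor has a private supply of independent uniform random numbers, called *coins*. Its transmissions and its estimate $\mathbf s_j(k)$ are causal functions of its local data, coins and receptions. Expectations are over noise and coins. The graph, the dimensions, and the positive constants $\sigma^2$ and $P$ below are known. We assume that:

**(a1)** The graph is connected.

**(a2)** The noise process is independent of the coins, and $E[\eta_{j\to j'}^2(k)]\le\sigma^2$ for all links and slots.

A noise obeying (a2) is called *white* if its samples have zero mean, have variance $\sigma^2$, and are pairwise uncorrelated. The algorithms of [14] use no coins, and the noise there satisfies the moment bound in (a2).

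Since unlimited amplification would make the noise irrelevant, we require on every directed link that

$$\sum_{i=1}^kE[t_{j\to j'}^2(i)]\le kP\quad\text{for all }k. \tag{3}$$

The SNR is $\rho:=P/\sigma^2$. The goal is a single algorithm which, for every noise obeying (a2), satisfies (3) and drives $E\|\mathbf s_j(k)-\hat{\mathbf s}\|^2$ to zero geometrically.

## 3. DISTRIBUTED SUMMATION

In the scheme below, a symbol error almost always raises the sender's amplitude. A noise that causes many errors must therefore grow exponentially, which (a2) makes exponentially unlikely.

The scheme draws on three earlier ideas. Rare high-power retransmissions appear in [9] for Gaussian links. Our randomized error check is an analog counterpart of algebraic manipulation detection codes [4]. Letting the cost grow with the adversary's effort is the principle of [1, 6], where bit flips are answered by longer transmissions.

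### 3.1. Power-Adaptive Packet Exchange

Fix integers $q\ge2^{16}$ and $n>560$, and let $\Theta:=q^{n/40}$. Packets are encoded as words in $\{0,\dots,q-1\}^n$ whose pairwise Hamming distances exceed $n/2$. A ball of radius $n/2$ contains at most $2^nq^{n/2}$ words, so a greedy choice provides codes of any size up to $q^{n/4}$.

The receiver holds a *level* $\lambda>0$. Throughout, $U,U_0,U_1,\dots$ denote fresh coins, uniform on $[-1,1]$. First, the receiver sends $\lambda U_0$. The sender hears $z_0$ and sets $A_1:=|z_0|$. Each symbol $a_i$ of the word, $i=1,\dots,n$, then occupies a frame of four slots:

1. The sender draws $\phi_i$ uniformly from the arc of length $\pi/q$ centered at $2\pi a_i/q$. It sends $A_i$, $A_i\cos\phi_i$ and $A_i\sin\phi_i$.
2. The receiver observes $\hat A_i=A_i+\eta_i$ and $\mathbf v_i=A_i[\cos\phi_i,\sin\phi_i]^T+\boldsymbol\zeta_i$, where $\eta_i,\boldsymbol\zeta_i$ are noise. It decides for the symbol $a$ such that $2\pi a/q$ is closest to the angle of $\mathbf v_i$.
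3. The receiver computes the *discrepancy* $w_i:=\big|\|\mathbf v_i\|-\hat A_i\big|$ and returns $q^9w_iU_i$.
4. The sender hears $z_i$ and sets $A_{i+1}:=\max\{A_i/2,|z_i|\}$.

The receiver *rejects* the packet if $\max_iw_i>\Theta\lambda$. Otherwise it *accepts* the codeword closest to its decisions. By the triangle inequality,

$$w_i^2\le2(\eta_i^2+\|\boldsymbol\zeta_i\|^2), \tag{4}$$

however large $A_i$ is. This keeps the feedback loop stable.

**Lemma 1** *Fix the packet, the level $\lambda$, and arbitrary values of the $4n+1$ noise samples met by the exchange. Let $W$ be the sum of their squares. Then a wrong packet is accepted with probability at most $2/\Theta$, and the two sensors together spend energy at most $7\lambda^2+13q^{18}W$.*

*Proof.* Call frame $i$ *exposed* if $w_i\ge q^{-6}A_i$ and $A_{i+1}\ge qA_i$. Call it *hidden* if its symbol decision is wrong and it is not exposed. We first show that, given the past, a frame is hidden with probability at most $1/q$. Drop the index $i$, and note that $A>0$ almost surely.

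If $\|\boldsymbol\zeta\|<A/q$, the noise turns the signal by at most $\arcsin(\|\boldsymbol\zeta\|/A)<\pi/(2q)$, and the decision is right. Suppose then that $\|\boldsymbol\zeta\|\ge A/q$. With $\alpha\in[0,\pi]$ the angle between the signal and $\boldsymbol\zeta$,

$$\|\mathbf v\|^2=A^2+\|\boldsymbol\zeta\|^2+2A\|\boldsymbol\zeta\|\cos\alpha.$$

Take two phases that both give $w<q^{-6}A$. Since $\hat A$ does not depend on the phase, their values of $\|\mathbf v\|$ differ by less than $2q^{-6}A$. Both values are at most $A+\|\boldsymbol\zeta\|$. Hence the corresponding angles satisfy

$$\frac{2(\alpha-\alpha')^2}{\pi^2}\le2\sin^2\frac{\alpha-\alpha'}2\le|\cos\alpha-\cos\alpha'|\le2q^{-6}\Big(1+\frac A{\|\boldsymbol\zeta\|}\Big)\le4q^{-5}.$$

Each $\alpha$ corresponds to at most two phases, so these phases have measure at most $2\sqrt2\pi q^{-5/2}$. Dividing by the arc length gives

$$\Pr[w<q^{-6}A]\le2\sqrt2\,q^{-3/2}\le1/(2q).$$

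Given any $w\ge q^{-6}A$, the value $z$ is uniform on an interval of length at least $2q^3A$. Then $|z|<qA$ has probability at most $q^{-2}$. The bound $1/q$ follows.

A union bound over sets of frames shows that $n/8$ or more frames are hidden with probability at most $2^nq^{-n/8}\le1/\Theta$. Also, $\Pr[A_1<\lambda/\Theta]\le1/\Theta$. Suppose that neither event occurs and that the closest codeword is wrong. Then more than $n/4$ decisions are wrong, so more than $n/8$ frames are exposed. An exposed frame multiplies the amplitude by at least $q$, and any other frame by at least $1/2$. At the last exposed frame, therefore,

$$w_i\ge q^{-6}q^{n/8-1}2^{-n}\frac\lambda\Theta\ge q^{n/16-7}\frac\lambda\Theta>\Theta\lambda,$$

where the last step uses $n>560$. The packet is rejected, which proves the first claim.

For the second, split $W=W_f+W_b$ into its forward and backward parts. By (4), the receiver spends $\mathcal E\le\lambda^2+2q^{18}W_f$. Since $A_{i+1}^2\le A_i^2/4+z_i^2$, the sender spends

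$$2\sum_{i=1}^nA_i^2\le\frac83\sum_{i=0}^{n-1}z_i^2\le\frac{16}3(\mathcal E+W_b).$$

Adding the two bounds completes the proof. ∎

### 3.2. In-Network Summation

Lemma 1 allows the noise to cause rejections on one link after another, and thus to stall a message along its route. To prevent this, the sensors share their levels, so that each new stall requires a much larger noise than the previous one. The rate then does not depend on the size of the network.

**Proposition 1** *There are an absolute constant $C_0$ and a threshold $B_0(J,\rho)$ such that, for each $B\ge B_0$, some protocol of fixed duration $T\le C_0B/\ln(1+\rho)$ has the following property under (a1) and (a2). Let each sensor hold an integer in $[0,e^B]$, which may depend on the noise and on previously used coins. Then all sensors output the sum of these integers with probability at least $1-e^{-B}$. The expected energy on each directed link is at most $PT/2$.*

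*Proof.* Set

$$q:=\max\{2^{16},\lfloor(\rho/28)^{1/18}\rfloor\},\qquad\tau:=\Big\lceil\frac{28q^{18}}\rho\Big\rceil,\qquad n:=\Big\lceil\frac{200B}{J\ln q}\Big\rceil.$$

Let $\beta:=\lfloor q^{n/5}\rfloor$, and choose a prime $F\in(J\beta,2J\beta]$ by Bertrand's postulate. For large $B$ we have $n>560$, $\beta^{2J}>e^B$, $F\ge4J$ and $(4J+1)F\le q^{n/4}$. A packet can thus carry an index in $\{0,\dots,4J\}$ together with an element of $\mathbb Z_F$.

*Protocol.* Sensor $j$ uses the $2J$ base-$\beta$ digits of its input as the coefficients of a polynomial $f_j$ over $\mathbb Z_F$. Digit sums are below $F$, so $f:=\sum_jf_j$ determines the desired sum. Distinct polynomials of degree below $2J$ agree at fewer than $2J$ points. Hence $f$ can be recovered from $f(1),\dots,f(4J)$ when at most $J$ of these values are wrong (Reed–Solomon decoding).

Fix a spanning tree. For each of its directed links define

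$$g_{j\to j'}(i):=f_j(i)+\sum_{l\ne j'}g_{l\to j}(i), \tag{5}$$

where $l$ ranges over tree neighbors of $j$. Then $f(i)=f_j(i)+\sum_lg_{l\to j}(i)$ at every sensor. Sensor $j'$ keeps a list, initially empty, of its versions of $g_{j\to j'}(1),\dots,g_{j\to j'}(4J)$. Each sensor also keeps one level $\lambda_j$, initially $\sigma$, which it uses for all packets it receives.

The protocol has $7J$ stages, each with four steps:

- **S1.** In each of $J$ slots, every sensor $j$ sends $\lambda_jU$ to each tree neighbor. It then replaces $\lambda_j$ by the largest of $\lambda_j$ and the magnitudes just received from tree neighbors.
- **S2.** Every sensor sends each tree neighbor a packet requesting the first index missing from the corresponding list, or index $0$ if that list is full.
- **S3.** If $j$ accepted a request $i\ge1$ from $j'$ and can evaluate (5) from its lists, it returns a packet with $i$ and that value. Otherwise it returns index $0$. Sensor $j'$ appends the value to its list if it accepts a packet bearing the nonzero index it requested.
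- **S4.** Every sensor replaces $\lambda_j$ by $\max\{\lambda_j,w/n\}$, where $w$ is the largest discrepancy it computed in this stage.

In S2 and S3, all tree links work in parallel and the two directions take turns. At the end, each sensor decodes $f$ from its lists, and outputs $0$ if it cannot. The stages take $T_0=7J(J+16n+4)$ slots, and the sensors then remain silent until slot $T:=\tau T_0$.

*Duration.* For large $B$, we have $T_0\le113Jn\le23000B/\ln q$. If $\rho\ge28\cdot2^{288}$, then $\tau=1$ and $1+\rho\le q^{19}$. Otherwise $q=2^{16}$ and $\tau\le56\cdot2^{288}/\rho\le56\cdot2^{288}/\ln(1+\rho)$. In both cases $T\le C_0B/\ln(1+\rho)$ for an absolute $C_0$.

*Energy.* Levels never decrease. Let $\Lambda$ be the largest final level. A slot of S1 raises the largest level by at most the largest noise magnitude in that slot. Thus

$$\Lambda\le\sigma+\sum|\eta|+\max w/n,$$

where the sum covers the at most $14J^3$ noise samples of all steps S1, and the maximum covers all discrepancies. By (4) and (a2), $E[\max w^2]\le168J^2n\sigma^2$. Consequently,

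$$E[\Lambda^2]\le K_J\sigma^2, \tag{6}$$

where $K_J$ depends only on $J$. By Lemma 1, the expected energy on a directed link is at most

$$(7J^2+196J)K_J\sigma^2+13q^{18}\sigma^2T_0.$$

For large $B$, this is at most $14q^{18}\sigma^2T_0\le PT/2$.

*Failed trials.* Call each execution of S1 and each packet exchange a *trial*. There are at most $28J^2$ trials. An exchange *fails* if a wrong packet is accepted. Step S1 *fails* if it ends with some level below $\bar\lambda/\sqrt\Theta$, where $\bar\lambda$ is the largest level at its start.

Condition on the entire noise process and on all earlier coins. To bound the failure probability of S1, take a tree path $j_0,\dots,j_d$, $d<J$, that starts at a sensor with level $\bar\lambda$. Let $\lambda^{(i)}$ be the level of $j_i$ after slot $i$, with $\lambda^{(0)}=\bar\lambda$. Then $\lambda^{(i)}\ge|\lambda^{(i-1)}U+\eta|$ for a fresh $U$. Since $E|U+a|^{-1/2}\le2$ for every real $a$, successive conditioning gives

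$$E[(\bar\lambda/\lambda^{(d)})^{1/2}]\le2^d.$$

By Markov's inequality and a union bound over the endpoint, S1 fails with probability at most $\epsilon:=J2^J\Theta^{-1/4}$.

By Lemma 1, an exchange also fails with conditional probability at most $\epsilon$. Simultaneous exchanges use disjoint coins, and their packets and levels are fixed beforehand, so they may be examined in any order. Therefore

$$\Pr[\text{at least }J\text{ trials fail}]\le2^{28J^2}\epsilon^J. \tag{7}$$

*Rejections.* Call a stage *loud* if S1 succeeds and some packet is rejected. The rejecting sensor has then computed a discrepancy above $\sqrt\Theta\,\bar\lambda$. Through S4, a loud stage multiplies the largest level by at least $\sqrt\Theta/n$. Averaging now over the noise as well, (6) gives

$$\Pr[\text{at least }J\text{ stages are loud}]\le\Pr[\Lambda\ge\sigma(\sqrt\Theta/n)^J]\le K_Jn^{2J}\Theta^{-J}. \tag{8}$$

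Since $\Theta^{-J/4}=q^{-nJ/160}$, the bounds (7) and (8) add up to at most $q^{-nJ/200}\le e^{-B}$ for large $B$.

*Correctness.* Suppose that neither event occurs. Then at least $5J$ stages are *clean*, meaning that all their packets are accepted and right. For a directed tree link $e$, let $d_e\le J-1$ be the length of the longest path ending with $e$. We claim that after $m$ clean stages the list of $e$ has at least $\min\{4J,m-d_e+1\}$ entries.

This is trivial for $m=0$, and lists never shrink. The links $e'$ that feed $e$ in (5) have $d_{e'}\le d_e-1$. By induction, their lists already have the claimed length at the start of the $m$-th clean stage, while the list of $e$ is short of it by at most one. If it is short, its request is answered. This proves the claim, and so all lists end up full.

Fewer than $J$ indices had a value appended from a wrongly accepted packet. For every other index, all entries are right, by induction on $d_e$. Every sensor therefore recovers $f$. ∎

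## 4. GEOMETRICALLY CONVERGENT DISTRIBUTED LMMSE

Sending all of $\mathbf C_{xx}$ at full precision would give an exponent of order $1/L^2$ in $L$. Instead, the sensors share a coarse copy and use it as a preconditioner in classical iterative refinement. Rounded, preconditioned iterations were used to save bits over noiseless links in [2, 7].

For an integer $b$ with $2^b>2J$, let $\mathcal Q_b$ clip each entry of its argument to $[-2^b,2^b]$ and round it to the nearest multiple of $4^{-b}$. For $\mathbf a_j\in\mathbb R^m$, the entries of $4^b\mathcal Q_b(\mathbf a_j)$, shifted by $8^b$, are nonnegative integers whose sums over $j$ are below $16^b$. They can be packed as the base-$16^b$ digits of one integer below $e^{3bm}$. Hence one call of Proposition 1 with $B=3bm$ delivers $\sum_j\mathcal Q_b(\mathbf a_j)$ to all sensors. To *share* an array of which each sensor owns a block, sensors contribute zeros outside their blocks.

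A *run with precision $b$* consists of three steps, which each sensor carries out with its own outputs of the calls.

- **R1.** Share $\tilde{\mathbf C}:=\mathcal Q_b(\mathbf C_{xx})$, and set $\mathbf y(0):=\mathbf 0$.
- **R2.** For $i=0,\dots,L-1$, sensor $j$ forms its block of $\mathbf u(i):=2^{bi}[\mathbf x-\mathbf C_{xx}\mathbf y(i)]$. The sensors share $\tilde{\mathbf u}(i):=\mathcal Q_b(\mathbf u(i))$ and, with $\dagger$ denoting the pseudoinverse, update
$$\mathbf y(i+1):=\mathbf y(i)+2^{-bi}\tilde{\mathbf C}^{\dagger}\tilde{\mathbf u}(i). \tag{9}$$
- **R3.** Compute $\sum_j\mathcal Q_{bL}(\mathbf C_{sx_j}\mathbf y^j(L))$, where $\mathbf y^j$ is the $j$-th block of $\mathbf y$. Output its projection onto the ball of radius $b$ around the origin.

The values of $B$ in these $L+2$ calls are each at least $3bL$, and they add up to $3bL(2L+p)$. A run therefore lasts at most $6C_0bL(L+p)/\ln(1+\rho)$ slots.

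Let epoch $\nu\ge0$ consist of the slots $2^\nu<k\le2^{\nu+1}$. In epoch $\nu$ the sensors perform a fresh run with precision

$$b_\nu:=\Big\lfloor\frac{2^\nu\ln(1+\rho)}{6C_0L(L+p)}\Big\rfloor,$$

provided that $2^{b_\nu}>2J$ and $3b_\nu L\ge B_0$. Otherwise they stay silent. During an epoch, $\mathbf s_j(k)$ is the output of the preceding epoch, or $\mathbf 0$ if there is none. We call this the power-adaptive (PA-) LMMSE algorithm. It needs no bound on the size or the conditioning of the data.

**Proposition 2 (main result)** *There is an absolute constant $c>0$ such that, under (a1) and (a2), for every $\rho>0$ and all data with $\mathbf C_{xx}$ positive definite, PA-LMMSE satisfies (3) and*

$$E\|\mathbf s_j(k)-\hat{\mathbf s}\|^2\le(1+\rho)^{-ck/(L+p)},\qquad j=1,\dots,J,\quad k\ge k_0. \tag{10}$$

*The threshold $k_0$ depends on $J,L,p,\rho$ and the data, but not on the law of the noise. It can be chosen uniformly over any compact set of such data. In addition, $\mathbf s_j(k)\to\hat{\mathbf s}$ almost surely.*

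*Proof.* Owing to the clipping, every call has admissible inputs, even after a failed call. By Proposition 1, epoch $\nu$ uses expected energy at most $P2^{\nu-1}$ per directed link. For $k$ in epoch $\nu$, the total through slot $k$ is thus at most $P2^\nu\le Pk$. This is (3).

Next consider a run with large $b$ in which all calls succeed. All thresholds and constants below are uniform over compact sets of data. No entry of $\mathbf C_{xx}$ is clipped, so $\|\tilde{\mathbf C}-\mathbf C_{xx}\|\le L4^{-b}$ and $\|\tilde{\mathbf C}^{-1}\|\le2\|\mathbf C_{xx}^{-1}\|$. From (9),

$$\mathbf u(i+1)=2^b\big[\mathbf u(i)-\tilde{\mathbf u}(i)+(\tilde{\mathbf C}-\mathbf C_{xx})\tilde{\mathbf C}^{-1}\tilde{\mathbf u}(i)\big].$$

If $\|\mathbf u(i)\|\le1+\|\mathbf x\|$, then $\mathbf u(i)$ is not clipped, the bracket is $O(4^{-b})$, and $\|\mathbf u(i+1)\|\le1$. Since $\mathbf u(0)=\mathbf x$, induction gives $\|\mathbf u(L)\|\le1$. Hence

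$$\|\mathbf y(L)-\mathbf C_{xx}^{-1}\mathbf x\|\le\|\mathbf C_{xx}^{-1}\|2^{-bL}.$$

In R3 there is no clipping, and rounding adds $O(4^{-bL})$. The projection cannot increase the error once $b\ge\|\hat{\mathbf s}\|$. The squared error is therefore at most $K4^{-bL}$, with $K$ independent of $b$.

Some call fails with probability at most $(L+2)e^{-3bL}$, and the error is then at most $2b$. For large $b$, the mean-square error of the run is at most

$$K4^{-bL}+4b^2(L+2)e^{-3bL}\le e^{-bL}.$$

For $k$ in epoch $\nu$ we have $2^{\nu-1}\ge k/4$, so that

$$b_{\nu-1}L\ge\frac{k\ln(1+\rho)}{24C_0(L+p)}-L.$$

This gives (10) with $c=1/(25C_0)$. The bounds in (10) are summable over $k$, which yields almost sure convergence. ∎

An RD-LMMSE message in [14] occupies $L+p$ slots. In the time needed for one such message, the bound (10) shrinks by the factor $(1+\rho)^c$, whatever the network and the covariance matrices.

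### 4.1. Optimality of the Exponent

The converse combines a cut-set bound, as in [10, 16], with the rectangle property of two-party protocols. We use the standard inequality $h(\mathbf z)\le\frac12\ln\det(2\pi e\,\mathrm{Cov}(\mathbf z))$ for differential entropy [3].

**Proposition 3** *Let $\mathcal S$ be a nonempty proper subset of the sensors, joined to its complement by $m$ links. Let $\ell$ be the smaller of the numbers of observations on the two sides, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. There is a compact set $\mathcal D$ of data such that every algorithm satisfying (3) on $\mathcal D$, even with shared coins, obeys for all $k$*

$$\sup_{\theta\in\mathcal D}\max_jE\|\mathbf s_j(k)-\hat{\mathbf s}\|^2\ge(2\pi e)^{-2}(1+\rho)^{-4mk/(\ell+p)}. \tag{11}$$

*Proof.* Pair $\ell$ observation coordinates inside $\mathcal S$ with $\ell$ coordinates outside. Give each pair the covariance $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]^{-1}$. Give the other coordinates unit variance, and set all other correlations to zero.

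Let the columns of $\mathbf C_{sx}$ at the paired coordinates inside $\mathcal S$ form $\mathbf G\in[0,1]^{p\times\ell}$. Let the entries of $\mathbf x$ at the paired coordinates outside form $\boldsymbol\xi\in[1,2]^\ell$. All remaining entries of $\mathbf C_{sx}$ and $\mathbf x$ are zero. These data, which are consistent with any sufficiently large signal covariance, make up $\mathcal D$. They satisfy $\hat{\mathbf s}=\mathbf G\boldsymbol\xi$.

Draw $\mathbf G$ and $\boldsymbol\xi$ independently and uniformly. It suffices to bound the resulting average error from below. Let $\Omega$ collect all coins and the noise on links that do not cross the cut. Let $V$ consist of $\Omega$ and the $2mk$ values received across the cut. By the chain rule, each such value contributes at most $\frac12\ln(1+E[t^2]/\sigma^2)$ to the mutual information. Concavity and (3) give

$$I:=I(\mathbf G,\boldsymbol\xi;V)\le mk\ln(1+\rho).$$

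Given $\Omega$, what $\mathcal S$ sends is a function of $\mathbf G$ and of earlier values received across the cut. The same holds for the other side with $\boldsymbol\xi$. The conditional density of the received values is thus a factor free of $\boldsymbol\xi$ times a factor free of $\mathbf G$. Hence $\mathbf G$ and $\boldsymbol\xi$ are independent given $V$.

Let $\mathbf g^T$ be the first row of $\mathbf G$, and let $\boldsymbol\Sigma_g,\boldsymbol\Sigma_\xi$ be the covariances of $\mathbf g,\boldsymbol\xi$ given $V$. An estimate formed inside $\mathcal S$ is a function of $(\mathbf G,V)$. Its mean-square error is therefore at least

$$E[\mathbf g^T\boldsymbol\Sigma_\xi\mathbf g]\ge E\,\mathrm{tr}(\boldsymbol\Sigma_g\boldsymbol\Sigma_\xi)\ge\ell\,E[(\det\boldsymbol\Sigma_g\det\boldsymbol\Sigma_\xi)^{1/\ell}]\ge(2\pi e)^{-2}e^{-2I/\ell}.$$

The middle step is the arithmetic–geometric mean inequality. The last step uses the entropy inequality, Jensen's inequality, and $h(\mathbf g|V)+h(\boldsymbol\xi|V)\ge h(\mathbf g,\boldsymbol\xi)-I=-I$.

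An estimate formed outside $\mathcal S$ is a function of $(\boldsymbol\xi,V)$. Conditioning on all columns of $\mathbf G$ but the first shows that $h(\mathbf G\boldsymbol\xi|\boldsymbol\xi)\ge pE[\ln\xi_1]\ge0$. Thus $h(\mathbf G\boldsymbol\xi|\boldsymbol\xi,V)\ge-I$, and the mean-square error is at least $(2\pi e)^{-1}e^{-2I/p}$. Since $\max\{\ell,p\}\ge(\ell+p)/2$, the two bounds imply (11). ∎

On a line or a ring with equal $L_j$, there is a cut with $m\le2$ and $\ell\ge L/3$. Propositions 2 and 3 then place the best exponent between $c\ln(1+\rho)/(L+p)$ and $24\ln(1+\rho)/(L+p)$. The order is likewise determined whenever $m$ is bounded and $\ell$ is a fixed fraction of $L$. On such networks, knowing that the noise is independent and Gaussian improves the exponent by at most a constant factor.

## 5. WORST-CASE NOISE EXAMPLES

PA-LMMSE uses coins, and its energy is bounded only in expectation. The following examples show that neither feature can be dropped. They adapt the symmetrization and rare-jamming arguments for arbitrarily varying channels [5, 8] to noise that is exactly white.

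**Proposition 4** *Let $\theta$ and $\theta'$ give the same local data to a sensor $j$ of degree $d$, and let their estimators (1) be at distance $\Delta$. Suppose that an algorithm either*

*(i) uses no coins and satisfies (3) under $\theta$ and $\theta'$ for every white noise; or*

*(ii) satisfies $\sum_{i\le k}t^2(i)\le kP$ on every directed link for all $k$, whatever its coins and receptions.*

*Let $R(k)$ be the supremum of its mean-square error at sensor $j$ and slot $k$, over the two data sets and all white noises. Then*

$$R(k)\ge\frac{\Delta^2}8\,\varepsilon,\qquad\varepsilon:=\min\Big\{\frac14,\frac1{64d\rho k}\Big\}.$$

*Proof.* Let $\mu$ be a law for the vector $\boldsymbol\eta$ of all noise samples in the first $k$ slots, and let $\mathbf M:=E_\mu[\boldsymbol\eta\boldsymbol\eta^T]$. Suppose that $\delta\le1/4$ and $2\delta\mathbf M\preceq\sigma^2\mathbf I$. Mix $\mu$ and its reflection through the origin, each with weight $\delta$, with the centered Gaussian law of covariance $(\sigma^2\mathbf I-2\delta\mathbf M)/(1-2\delta)$. Continue with i.i.d. $\mathcal N(0,\sigma^2)$ samples after slot $k$. The result is a white noise that contains $\mu$ with weight $\delta$.

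*(i)* Take first $\mu$ concentrated at $\mathbf 0$, with $\delta=1/4$. It follows that the noiseless executions under $\theta$ and $\theta'$ use energy at most $4kP$ per directed link. Denote their transmissions by $t$ and $t'$. The noiseless estimate $\mathbf s_j'$ under $\theta'$ satisfies $R(k)\ge\|\mathbf s'_j-\hat{\mathbf s}(\theta')\|^2/4$.

Now let $\boldsymbol\eta^\circ$ equal $t'-t$ on links into $j$, equal $t-t'$ on links out of $j$, and vanish elsewhere. Consider data $\theta$ and noise $\boldsymbol\eta^\circ$. By induction on the slot, sensor $j$ behaves as in the noiseless execution under $\theta'$, and all other sensors as in the one under $\theta$. Thus sensor $j$ outputs $\mathbf s_j'$.

Since $\|\boldsymbol\eta^\circ\|^2\le32dkP$, some white noise contains $\boldsymbol\eta^\circ$ with weight $\varepsilon$. Hence $R(k)\ge\varepsilon\|\mathbf s_j'-\hat{\mathbf s}(\theta)\|^2$. One of the two distances is at least $\Delta/2$, so $R(k)\ge\varepsilon\Delta^2/4$.

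*(ii)* Take $\mu=\mathcal N(\mathbf 0,v\mathbf I)$ with $v=\sigma^2/(2\varepsilon)$, and $\delta=\varepsilon$. Under $\mu$, compare each execution with a reference execution in which the links into $j$ deliver only noise. The reference law of what sensor $j$ sees is the same under $\theta$ and $\theta'$. By the chain rule and data processing, the relative entropy of each actual law with respect to it is at most $dkP/(2v)\le1/64$.

Pinsker's inequality [3] then puts the two actual laws within total variation distance $2/\sqrt{128}<1/2$. The squared distances from any point to $\hat{\mathbf s}(\theta)$ and $\hat{\mathbf s}(\theta')$ add up to at least $\Delta^2/2$. The two mean-square errors under $\mu$ therefore add up to at least $\Delta^2/4$, and $R(k)\ge\varepsilon\Delta^2/8$. ∎

The noise in these examples depends on $k$ and, in case (i), on the algorithm and the data. The bound (10) holds uniformly over all such noises.

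## 6. CONCLUSIONS

The error floor of RD-LMMSE can be replaced by geometric convergence at bounded expected power. It suffices that the noise have a known second-moment bound and be independent of the sensors' coins. The exponent has the optimal order in SNR and dimension on networks with a small balanced cut. Without coins, or under a hard energy limit, the worst-case error is at least of order $1/k$.

The result concerns asymptotic rates. The constant $c$ from our proof is extremely small, and $k_0$ is correspondingly large. Unlike the linear recursions of [14], the algorithm uses coding, a spanning tree and a shared coarse copy of $\mathbf C_{xx}$. Practical constants, the optimal exponent on densely connected graphs, and maximum a posteriori estimation are not settled here.

## 7. REFERENCES

[1] A. Aggarwal, V. Dani, T. P. Hayes, and J. Saia, "Distributed Computing with Channel Noise," arXiv:1612.05943.

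[2] F. Alimisis, P. Davies, and D. Alistarh, "Communication-Efficient Distributed Optimization with Quantized Preconditioners," arXiv:2102.07214.

[3] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[4] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of Algebraic Manipulation with Applications to Robust Secret Sharing and Fuzzy Extractors," in *Proc. of EUROCRYPT*, 2008.

[5] I. Csiszár and P. Narayan, "Capacity of the Gaussian Arbitrarily Varying Channel," *IEEE Trans. Inf. Theory*, 1991.

[6] V. Dani, T. P. Hayes, M. Movahedi, J. Saia, and M. Young, "Interactive Communication with Unknown Noise Rate," arXiv:1504.06316.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the Bit Complexity of Communication for Distributed Convex Optimization," arXiv:2403.19146.

[8] B. Hughes and P. Narayan, "Gaussian Arbitrarily Varying Channels," *IEEE Trans. Inf. Theory*, 1987.

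[9] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error Exponents for the Gaussian Channel with Active Noisy Feedback," arXiv:0909.4203.

[10] Z. Li, M. Sun, X. Yu, M. Lei, and S. Cai, "Optimal MSE Decay Exponent for Distributed State Estimation Over Gaussian Networks at High SNR," arXiv:2612.14530.

[11] N. Noorshams and M. J. Wainwright, "Non-Asymptotic Analysis of an Optimal Algorithm for Network-Constrained Averaging with Noisy Links," arXiv:1302.2129.

[12] R. Rajagopal and M. J. Wainwright, "Network-Based Consensus Averaging with General Noisy Channels," arXiv:0805.0438.

[13] S. Rajagopalan and L. Schulman, "A Coding Theorem for Distributed Computation," in *Proc. of STOC*, 1994.

[14] I. D. Schizas, G. B. Giannakis, and A. Ribeiro, "Distributed MAP and LMMSE Estimation of Random Signals Using Ad Hoc Wireless Sensor Networks with Noisy Links," in *Proc. of SPAWC*, 2007.

[15] R. T. Sukhavasi and B. Hassibi, "Tree Codes Improve Convergence Rate of Consensus Over Erasure Channels," arXiv:1204.0301.

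[16] A. Xu and M. Raginsky, "Information-Theoretic Lower Bounds for Distributed Function Computation," arXiv:1509.00514.
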